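# A Doubly Perturbed Lower Level Makes Nonconvex Bilevel Optimization Smooth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic bilevel problems whose lower-level (LL) problem is arbitrary, apart from a smooth coupling to the upper-level variable. It may be nonconvex or mixed-integer, may have many solutions, and need not satisfy a constraint qualification. The implicit function can then be discontinuous. For strongly convex, linearly constrained LL problems, Khanduri et al. showed that averaging over a random linear term in the LL objective makes the implicit function differentiable. We show that this fails without convexity, and that one more random number repairs it. After adding $q^\top y+s\|y\|^2$ with Gaussian coefficients of variance $\sigma^2$, the averaged implicit function has a Lipschitz gradient for every LL problem in $d$ variables. The constant is $O(d/\sigma^2)$, which is sharp and does not depend on the upper-level dimension. More generally, a random polynomial of degree $m$ yields $m-1$ Lipschitz derivatives, and in general no more. We also construct a gradient estimator of bounded variance from logarithmically many global LL solves. It finds an $\epsilon$-stationary point of the averaged objective with $\widetilde O(\epsilon^{-4})$ solves and $O(\epsilon^{-4})$ samples, the optimal sample rate for single-level problems.

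## 1 Introduction

In a bilevel problem, the *upper level* (UL) chooses $x$, the *lower level* (LL) answers with a minimizer of its own objective, and the UL cost depends on both. Examples include hyperparameter tuning, adversarial training, and pricing against users with discrete choices. In these applications the LL problem is often nonconvex. We consider the following class.

> **Bilevel optimization with an arbitrary lower level**
> $$\min_{x\in\mathbb R^{d_u}}F(x):=f(x,y^*(x))\quad\text{s.t.}\quad y^*(x)\in\operatorname*{arg\,min}_{y\in\mathcal Y}\ g(x,y)+h(y).\tag{1}$$

Here $f=\mathbb E_\zeta[\widetilde f(\cdot\,;\zeta)]$ and $g$ are smooth, $\mathcal Y\subset\mathbb R^d$ is any compact set, and $h$ is any lower semicontinuous function. We call $F$ the *implicit function*.

For a strongly convex, unconstrained LL problem, the implicit function theorem gives $\nabla F$. Linear inequality constraints already create kinks, and finite-time guarantees for that case typically use Goldstein stationarity [1, 3]. Without strong convexity, $y^*(x)$ can jump, and strong hardness results hold [4, 5]. Positive results for nonconvex LL problems therefore assume error bounds [6, 7] or semialgebraic structure [8], or replace LL optimality by second-order stationarity [9]. Fixing one random perturbation does not remove the difficulty. It makes the LL problem regular at almost every $x$, but it cannot in general do so at every $x$ [10].

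Another approach is to smooth $F$. Randomized smoothing in $x$ [11, 12] has a cost that grows with $d_u$. Replacing the LL solution by a Gibbs distribution [13] requires a sampler in place of a solver. Khanduri et al. [1], extending [2], instead add a random linear term to the LL objective and average the implicit function over it. Under strong convexity and the linear independence constraint qualification (LICQ), they prove that the average is differentiable. They treat it as lacking a Lipschitz gradient, and add a second randomization, in $x$, to reach a Goldstein stationary point.

This raises a basic question: *how much smoothness can a random perturbation of the LL objective create, and what must be assumed about the LL problem?*

Some cases are known. If $x$ enters the LL objective only through a term linear in $y$, the average is a Gaussian convolution and is smooth [14]. For a finite $\mathcal Y$, one Gumbel variable per feasible point reproduces the Gibbs distribution [15], but exponentially many variables may be needed. The closest work for general nonconvex objectives is the stability analysis of follow-the-perturbed-leader [16, 17]. It shows that a linear perturbation makes the minimizer Lipschitz on average. Table 1 summarizes these results.

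**Table 1.** Regularity of the averaged objective, and guarantees for minimizing it.

| Work | LL problem | Perturbation | Regularity | Guarantee |
|---|---|---|---|---|
| [14] | coupling linear in $y$ | linear | smooth | – |
| [16, 17] | nonconvex | linear | Lipschitz | – |
| DS-BLO [1] | strongly convex, LICQ | linear | differentiable | $(\epsilon,\delta)$-Goldstein, $\widetilde O(\epsilon^{-4}\delta^{-1})$ |
| **This work** | arbitrary | linear plus $s\lVert y\rVert^2$ | Lipschitz gradient | $\epsilon$-stationary, $\widetilde O(\epsilon^{-4})$ |
| **This work** | arbitrary | degree $m$ | $C^{m-1,1}$, sharp | – |

**Contributions of this work.**

- We prove that a linear perturbation together with one random multiple of $\|y\|^2$ gives a Lipschitz gradient for every instance of (1) (Theorem 2.3). The constant $O(d/\sigma^2)$ is sharp. It does not depend on $d_u$, $h$, or the geometry of $\mathcal Y$ within the unit ball. The extra term cannot be omitted (Proposition 2.2).
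- We answer the question at every order. A Gaussian polynomial of degree $m$ gives a Lipschitz derivative of order $m-1$, with a constant polynomial in $d$ for fixed $m$. The derivative of order $m$ can fail to exist (Theorem 2.4).
- We give a first-order algorithm that reaches an $\epsilon$-stationary point of the averaged objective with $\widetilde O(\epsilon^{-4})$ LL solves (Theorem 3.1). It uses no Hessians, multipliers or active sets.

To our knowledge, these are the first such bounds beyond Lipschitz continuity that hold uniformly over nonconvex LL problems with nonlinear coupling.

**Comparison with [1].** We keep the idea of averaging over LL perturbations. We remove convexity, polyhedrality, LICQ and active-set identification, and we replace Goldstein stationarity by a small gradient. As in the main theorem of [1], the guarantee concerns the averaged objective. Unlike the bound in [1], ours depends polynomially on $d$ and $1/\sigma$. We count calls to a global LL solver, whose own cost depends on the instance.

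## 2 Smoothing by a double perturbation

Let $\Phi(y):=(y,\|y\|^2)$ and $\xi=(q,s)\sim\mathcal N(0,\sigma^2I_{d+1})$, with $0<\sigma\le1$.

> **Doubly perturbed bilevel problem**
> $$\min_{x\in\mathbb R^{d_u}}\overline F(x):=\mathbb E_\xi\big[f(x,y_\xi(x))\big]\quad\text{s.t.}\quad y_\xi(x)=\operatorname*{arg\,min}_{y\in\mathcal Y}\ g(x,y)+h(y)+\xi^\top\Phi(y).\tag{2}$$

We write $\mathbb B$ for the closed unit ball of $\mathbb R^d$, and scale $y$ so that $\mathcal Y\subseteq\mathbb B$.

**Assumption 1.** The set $\mathcal Y\subseteq\mathbb B$ is nonempty and compact, and $h:\mathcal Y\to\mathbb R$ is lower semicontinuous.

**Assumption 2.** For some $L\ge1$, the following hold on $\mathbb R^{d_u}\times\mathbb B$.

(a) $f$ is continuously differentiable, $\|\nabla_yf\|\le L$, and $\nabla f$ is $L$-Lipschitz.

(b) $g$ is twice continuously differentiable, $\|\nabla^2_{xy}g\|\le L$, and $\nabla^2_{xy}g$ is $L$-Lipschitz.

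*Remark 1.* These assumptions cover the model of [1], in which $\{y:Ay+Bx\le b\}$ is nonempty and compact for every $x$. By compactness and Stiemke's lemma, $\ker A^\top$ contains a positive vector, so it is spanned by its positive vectors. Each such vector $w$ satisfies $w^\top(b-Bx)\ge0$ for all $x$, hence $B^\top w=0$. Thus $B=AC$ for some matrix $C$, and the feasible set is fixed in the variable $y+Cx$. After rescaling, the smoothness conditions of [1] imply Assumption 2.

We first relate (2) to (1).

**Proposition 2.1.** Let Assumptions 1 and 2 hold. Fix $x$ and put $\ell:=g(x,\cdot)+h$. Then $y_\xi(x)$ is almost surely unique, and
$$\mathbb E\,\ell(y_\xi(x))-\min_{\mathcal Y}\ell\le\sigma\sqrt{2(d+1)}.$$
If also $\ell(y)\ge\ell(y^*)+\frac\mu2\|y-y^*\|^2$ on $\mathcal Y$ for some $y^*\in\mathcal Y$ and $\mu>0$, then
$$|\overline F(x)-F(x)|\le5L\sigma\sqrt{d+1}/\mu.$$

So $\overline F$ is the UL cost against a nearly optimal LL response. The proofs not given in this section are in the Appendix.

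### 2.1 Non-smoothness under a linear perturbation

**Proposition 2.2.** Let $d=d_u=1$, omit the term $s\|y\|^2$, and let $q$ have any density $\rho$. There is an instance satisfying Assumptions 1 and 2 for which $\overline F$ is not differentiable.

*Proof.* Let $q_0$ be a Lebesgue point with $\rho(q_0)>0$. Take $\mathcal Y=\{-1,0,1\}$, $f=1-y^2$, $g=xy^2$ and $h=-q_0y$. Then
$$\overline F(x)=\mathbb P(|q-q_0|<x)=2\rho(q_0)\max\{x,0\}+o(x).\qquad\square$$

The obstruction is a tie among three collinear points. A linear term cannot favor the middle point over both of the others. The lifting $\Phi$ places $\mathcal Y$ on a paraboloid, where no three points are collinear. A similar lifting was used for differential privacy in [18].

### 2.2 Lipschitz smoothness of (2)

**Theorem 2.3.** Under Assumptions 1 and 2, $\overline F$ is continuously differentiable, and for all $x,x'$,
$$\|\nabla\overline F(x)-\nabla\overline F(x')\|\le L_F\|x-x'\|,\qquad L_F:=\frac{32(d+2)L^3}{\sigma^2}.$$
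Conversely, for every $d$ and $\sigma$ there is an instance with $L=d_u=1$ in which the Lipschitz constant of $\nabla\overline F$ is at least $c\,d/\sigma^2$, where $c>0$ is an absolute constant.

The difficulty lies in the uniformity of the bound. For finite $\mathcal Y$, the function $\overline F$ is a weighted sum of Gaussian measures of polyhedral cells. Regularity estimates for such cells, as in semi-discrete optimal transport [19], depend on the configuration of the points. Here $\mathcal Y$ may contain arbitrarily many points that are arbitrarily close together.

The proof replaces the minimizer by a Gibbs distribution at inverse temperature $\beta$ and obtains bounds that do not depend on $\beta$. The second derivative of $\overline F$ then contains $\beta^2$ times a third cumulant, which is an average over triples of LL points. We remove one part of it by Gaussian integration by parts. After symmetrization, the remainder is bounded by the *squared area* of the lifted triangle. The mean squared area, in turn, is a divergence in $\xi$, and a further integration by parts controls it.

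### 2.3 Smoothness of every order

**Theorem 2.4.** Fix $m\ge1$. In (2), let $\Phi$ list all monomials of degrees $1,\dots,m$, and let $\xi\sim\mathcal N(0,\sigma^2I)$. Let Assumption 1 hold, and let $f$ and $g$ be smooth. Suppose that for $i\le m$ and $|\nu|\le m(m+1)$, on $\mathbb R^{d_u}\times\mathbb B$,
$$\|D_x^i\partial_y^\nu f\|\le L\ \text{ if } i+|\nu|\ge1,\qquad\|D_x^i\partial_y^\nu g\|\le L\ \text{ if } i\ge1\text{ and }|\nu|\ge1,$$
where $L\ge1$.

(a) $\overline F\in C^{m-1}$, and $D^{m-1}\overline F$ is Lipschitz with constant $(2d)^{C_m}L^{m+1}\sigma^{-m}$. Here $C_m$ depends only on $m$.

(b) There is an instance with $d=d_u=1$ and polynomial $f,g$ for which $\overline F$ is not $m$ times differentiable.

The case $m=1$ of (a) is essentially the stability estimate of [16, 17]. The case $m=2$ of (b) shows that the function in Theorem 2.3 need not be twice differentiable.

### 2.4 Stochastic gradient estimates and their properties

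We return to $\Phi(y)=(y,\|y\|^2)$ and specify how the problem is accessed.

**Assumption 3.** We can draw samples $\zeta$ with $\mathbb E\widetilde f(x,y;\zeta)=f(x,y)$. Each $\nabla_y\widetilde f(x,\cdot\,;\zeta)$ is bounded by $L$ and $L$-Lipschitz on $\mathbb B$. At any $(x,y)$, we can evaluate $\nabla_xg$ and draw an unbiased estimate of $\nabla_xf$ with variance at most $L^2$.

**Assumption 4.** Given $(x,\xi,t,\zeta)$, a solver returns a global minimizer $y^t(\xi)$ of
$$g(x,y)+t\widetilde f(x,y;\zeta)+h(y)+\xi^\top\Phi(y)$$
over $\mathcal Y$. It follows a fixed measurable rule, and $y^0$ does not depend on $\zeta$.

We start from the difference quotient used in direct loss minimization [20] and in penalty methods [6]:
$$D_t(\xi,\zeta):=\frac{\nabla_xg(x,y^t(\xi))-\nabla_xg(x,y^0(\xi))}{t}.$$

**Lemma 2.5 (Bias).** Under Assumptions 1–4, for every $x$ and $t>0$,
$$\big\|\mathbb E[\nabla_xf(x,y^0(\xi))+D_t(\xi,\zeta)]-\nabla\overline F(x)\big\|\le tL_F/4.$$

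The variance of $D_t$ can be of order $1/t$, because the solution may jump with probability of order $t$. We therefore locate the jumps and sample near them. Bisection can do this, since the $i$th coordinate of the solution is nonincreasing in $q_i$. Let $\varphi_\sigma$ denote the density of $\mathcal N(0,\sigma^2)$.

> **Algorithm 1: gradient estimate at $x$, with parameter $t\in(0,1]$**
>
> Set $\tau=2tL\sqrt d$ and $K=\lceil\sigma\sqrt d/(t\tau)\rceil$.
>
> 1. Draw $\xi$, and draw an estimate $G_1$ of $\nabla_xf(x,y^0(\xi))$.
> 2. Independently draw a new $\xi$, a sample $\zeta$, a uniform $i\in\{1,\dots,d\}$ and a uniform $U\in[-1,1]$. Let $\xi[r]$ be $\xi$ with $q_i$ replaced by $r$, and put $\psi(r):=y_i^0(\xi[r])$.
> 3. Use bisection to find an integer $j\in[-K-1,K]$ with $\psi((j+1)\tau)<U\le\psi(j\tau)$. If there is none, return $G_1$.
> 4. Draw $r$ uniformly from $[(j-1)\tau,(j+2)\tau)$. Put $l=\lfloor r/\tau\rfloor$ and $\Omega=\psi((l-1)\tau)-\psi((l+2)\tau)$.
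> 5. If $-K\le l<K$, and $i$ is the first index maximizing $|y_i^t(\xi[r])-y_i^0(\xi[r])|$, return
> $$G_1+\frac{6d\tau\,\varphi_\sigma(r)}{\Omega}\,D_t(\xi[r],\zeta).$$
> Otherwise return $G_1$.

**Lemma 2.6 (Bounded variance).** Under Assumptions 1–4, Algorithm 1 uses $O(\log(2/t))$ LL solves. Its output $G$ satisfies
$$\|\mathbb EG-\nabla\overline F(x)\|\le\frac{tL_F}2,\qquad\mathbb E\|G-\mathbb EG\|^2\le V:=\frac{102\,d^4L^4}{\sigma^2}.$$

## 3 A stochastic gradient algorithm for the doubly perturbed problem

Since $\overline F$ is Lipschitz smooth, the iterates need no perturbation of their own.

> **Algorithm 2**
>
> **Input:** $x_1$, $T$, $t=\epsilon/L_F$ and $\eta=\epsilon^2/(4L_FV)$.
>
> For $k=1,\dots,T$, compute $G^k$ at $x_k$ by Algorithm 1 and set $x_{k+1}=x_k-\eta G^k$.
>
> **Output:** a uniformly random iterate among $x_1,\dots,x_T$.

### 3.1 Convergence guarantees

**Theorem 3.1.** Let Assumptions 1–4 hold, let $0<\epsilon\le1$, and let $\overline F(x_1)-\inf\overline F\le\Delta$. Then
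$$\frac1T\sum_{k=1}^T\mathbb E\|\nabla\overline F(x_k)\|^2\le\epsilon^2\qquad\text{whenever}\qquad T\ge\frac{16\Delta L_FV}{\epsilon^4}=O\Big(\frac{\Delta d^5L^7}{\sigma^4\epsilon^4}\Big).$$
Each iteration uses two UL samples and $O(\log(2dL/(\sigma\epsilon)))$ LL solves.

*Proof.* Condition on $x_k$ and let $\bar G$ be the mean of $G^k$. Since $\eta L_F\le1$, Theorem 2.3 and Lemma 2.6 give
$$\begin{aligned}\mathbb E\overline F(x_{k+1})-\overline F(x_k)&\le-\eta\,\nabla\overline F(x_k)^\top\bar G+\tfrac{L_F\eta^2}2\big(\|\bar G\|^2+V\big)\\&\le-\tfrac\eta2\|\nabla\overline F(x_k)\|^2+\tfrac\eta2\|\bar G-\nabla\overline F(x_k)\|^2+\tfrac{L_F\eta^2}2V.\end{aligned}$$
The bias is at most $\epsilon/2$. Summing over $k$ bounds the average in the statement by
$$\frac{2\Delta}{\eta T}+\frac{\epsilon^2}4+L_F\eta V\le\epsilon^2.\qquad\square$$

The exponent four in the number of samples is optimal. When $\mathcal Y$ is a single point, our setting contains smooth nonconvex minimization with unbiased gradients of bounded variance. In sufficiently high dimension, that problem requires $\Omega(\epsilon^{-4})$ stochastic gradients [23].

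*Remark 2.* Exact solves are needed only for the rate above. Suppose the solver returns feasible points that are $\delta$-optimal in value. Appendix A.6 shows that this adds at most $9dL\sqrt{\delta/\sigma}/t$ to the bias of the plain estimator in Lemma 2.5, whose variance is $O(L^2/t^2)$. The proof of Theorem 3.1 then gives a polynomial iteration bound with an inverse-polynomial $\delta$, again independent of $d_u$.

## 4 Conclusion

Smoothing by LL perturbations does not depend on convexity or on constraint qualifications. For arbitrary LL problems, the degree of the random polynomial determines the order of smoothness. Already $d+1$ Gaussian coefficients give a Lipschitz gradient and the single-level sample rate in $\epsilon$. Two questions remain open. One is whether similar bounds hold for hard constraints whose shape changes with $x$. The other is the best dependence on $d$ in Theorem 3.1.

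## A Appendix: proofs of Section 2

### A.1 Proof of Proposition 2.1

The optimal LL value is a finite concave function of $\xi$, and each minimizer $y$ gives a supergradient $\Phi(y)$. A concave function is differentiable almost everywhere, and $\Phi$ is injective. Hence the minimizer is almost surely unique. The same argument applies to the map $\Phi$ of Theorem 2.4, and after adding any continuous function to $\ell$.

For a minimizer $y^*$ of $\ell$,
$$\ell(y_\xi)-\ell(y^*)\le\xi^\top(\Phi(y^*)-\Phi(y_\xi)).$$
Taking expectations and using $\|\Phi\|\le\sqrt2$ gives the first bound. Since $\Phi$ is $\sqrt5$-Lipschitz on $\mathbb B$, quadratic growth gives $\|y_\xi-y^*\|\le2\sqrt5\|\xi\|/\mu$. The second bound follows. $\square$

### A.2 Approximation by Gibbs averages

This subsection applies to both choices of $\Phi$. Choose $z_1,z_2,\ldots\in\mathcal Y$ such that the points $(z_i,h(z_i))$ are dense in the graph of $h$. For a continuous $H:\mathbb B\to\mathbb R$, put $\mathcal E=H+h+\xi^\top\Phi$.

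Fix $n$ and set $\beta=n$. Let $\langle\cdot\rangle$ be the average over $z_1,\dots,z_n$ with weights proportional to $e^{-\beta\mathcal E(z_i)}$. For a function of several points, $\langle\cdot\rangle$ averages over independent draws.

The entropy of this distribution is at most $\log n$. Therefore
$$\langle\mathcal E\rangle\le\min_{i\le n}\mathcal E(z_i)+\frac{\log n}{n}\longrightarrow\min_{\mathcal Y}\mathcal E.$$
Suppose the minimizer $y$ of $\mathcal E$ is unique. By compactness and lower semicontinuity, $\mathcal E$ is bounded away from its minimum outside each neighborhood of $y$. So $\langle a\rangle\to a(y)$ for every continuous $a$. Taking $H=g(x,\cdot)$ and using bounded convergence,
$$\overline F_n(x):=\mathbb E\langle f(x,\cdot)\rangle\longrightarrow\overline F(x).\tag{3}$$
All the bounds below are uniform in $n$ and $H$. For fixed $n$, the Gibbs weights have bounded derivatives of all orders in $(H,\xi)$. This justifies differentiating under the expectation and integrating by parts.

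Write $\partial_c$ for the derivative when $H$ moves in the direction of a function $c$. For any fixed function $\Psi$ of $j+1$ points,
$$\partial_c\langle\Psi\rangle=-\beta\Big\langle\Psi(y_0,\dots,y_j)\Big(\sum_{i=0}^jc(y_i)-(j+1)c(y_{j+1})\Big)\Big\rangle.\tag{4}$$
The derivative in a coordinate $\xi_\alpha$ is the case $c=\Phi_\alpha$. The joint cumulants $\kappa_r$ of the Gibbs distribution, with $\kappa_1(a)=\langle a\rangle$, satisfy
$$\partial_c\kappa_r(a_1,\dots,a_r)=-\beta\,\kappa_{r+1}(a_1,\dots,a_r,c).\tag{5}$$

Finally, let $\det[a_0,\dots,a_j]$ denote the determinant of the matrix $(a_l(y_i))_{i,l=0}^j$. Expanding both determinants in the square gives Andréief's identity:
$$\big\langle\det[1,a_1,\dots,a_j]^2\big\rangle=(j+1)!\,\det\operatorname{Cov}(a_1,\dots,a_j).\tag{6}$$

### A.3 The second and third cumulants

Here $\Phi(y)=(y,\|y\|^2)$. For a function $a$ on $\mathbb B$, put
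$$[a]:=\max\{\sup\|\nabla a\|,\ \operatorname{Lip}(\nabla a)\}.$$
For three points $y_1,y_2,y_3\in\mathbb B$, define
$$\hat e_1=\Phi(y_2)-\Phi(y_3),\qquad\hat e_2=\Phi(y_3)-\Phi(y_1),\qquad\mathcal D=\|\hat e_1\|^2\|\hat e_2\|^2-(\hat e_1^\top\hat e_2)^2.$$
Thus $\sqrt{\mathcal D}$ is twice the area of the lifted triangle.

**Lemma A.1.** The matrix $J:=\beta\operatorname{Cov}(\Phi)$ satisfies
$$\mathbb E\operatorname{tr}J\le\frac{\sqrt{2(d+1)}}\sigma,\qquad\mathbb E[\|\xi\|\operatorname{tr}J]\le\sqrt2\,(d+2).$$
Moreover, $\beta^2\,\mathbb E\langle\mathcal D\rangle\le6(d+2)/\sigma^2$.

*Proof.* Let $M(\xi)=\langle\Phi\rangle$. Then $\|M\|\le\sqrt2$, and the Jacobian of $M$ is $-J$. We use the Gaussian identity $\mathbb E\operatorname{div}X=\sigma^{-2}\,\mathbb E[\xi^\top X]$.

The choice $X=M$ gives the first bound. The choice $X=\|\xi\|M$ gives
$$\mathbb E[\|\xi\|\operatorname{tr}J]=\mathbb E\frac{\xi^\top M}{\|\xi\|}-\sigma^{-2}\,\mathbb E[\|\xi\|\,\xi^\top M]\le\sqrt2+\sqrt2\,(d+1).$$

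Now let $N=(\operatorname{tr}J)I-J$, so that $0\preceq N\preceq(\operatorname{tr}J)I$. The matrix $J$ is the Hessian in $\xi$ of $\beta^{-1}\log\sum_ie^{-\beta\mathcal E(z_i)}$. Hence
$$\sum_i\partial_iN_{ij}=\partial_j\operatorname{tr}J-\sum_i\partial_iJ_{ij}=0,$$
and so $\operatorname{div}(NM)=-\operatorname{tr}(NJ)$. The choice $X=NM$ yields
$$\mathbb E\operatorname{tr}(NJ)\le\sqrt2\,\sigma^{-2}\,\mathbb E[\|\xi\|\operatorname{tr}J]\le2(d+2)/\sigma^2.$$
By Lagrange's identity, $\mathcal D=\sum_{i<j}\det[1,\Phi_i,\Phi_j]^2$. So (6) gives
$$\beta^2\langle\mathcal D\rangle=6\sum_{i<j}(J_{ii}J_{jj}-J_{ij}^2)=3\operatorname{tr}(NJ).\qquad\square$$

The next lemma contains the main cancellation. Write $a_i=a(y_i)$. For a function $c$, define
$$v_{ij}=\int_0^1\nabla c(y_i+t(y_j-y_i))\,dt,\qquad p_{ij}(y)=c_i+v_{ij}^\top(y-y_i).$$
The affine function $p_{ij}$ agrees with $c$ at $y_i$ and $y_j$. It is the Kergin interpolant [21].

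**Lemma A.2.** Let $[a],[b],[c]\le1$, and let
$$S:=\sum_{\rm cyc}(a_1-a_2)(b_1-b_2)\,(c-p_{12})(y_3),$$
where the sum is over the three cyclic permutations of the indices. Then $|S|\le6\mathcal D$.

*Proof.* By dilation and mollification we may assume that $c\in C^2$. Put
$$Q=\int_0^1\!\!\int_0^t\nabla^2c\big((1-t)y_1+(t-r)y_2+ry_3\big)\,dr\,dt.$$
This symmetric matrix is invariant under permutations of the points, and $\|Q\|\le\frac12$.

Let $e_1=y_2-y_3$, $e_2=y_3-y_1$ and $e_3=y_1-y_2$. The fundamental theorem of calculus gives $v_{13}-v_{12}=Q(y_3-y_2)$. Therefore
$$(c-p_{12})(y_3)=(v_{13}-v_{12})^\top(y_3-y_1)=-e_1^\top Qe_2.$$

Put $Q_{ij}=e_i^\top Qe_j$, $\alpha_1=a_2-a_3$ and $\alpha_2=a_3-a_1$. Define $\gamma_1,\gamma_2$ from $b$ in the same way. Since $e_3=-e_1-e_2$,
$$\begin{aligned}S&=-(\alpha_1+\alpha_2)(\gamma_1+\gamma_2)Q_{12}+\alpha_1\gamma_1(Q_{12}+Q_{22})+\alpha_2\gamma_2(Q_{11}+Q_{12})\\&=u_a^\top Q\,u_b,\end{aligned}$$
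where
$$u_a:=\alpha_1e_2-\alpha_2e_1=a_1e_1+a_2e_2+a_3e_3.$$

It remains to bound $u_a$. This vector is linear in $a$, vanishes for constant $a$, and only changes sign when the points are permuted. We may therefore assume that $e_3$ is a longest side.

If $a=\theta^\top\Phi$, then $u_a$ consists of the first $d$ coordinates of $(\hat e_2\hat e_1^\top-\hat e_1\hat e_2^\top)\theta$. This matrix has norm $\sqrt{\mathcal D}$, so
$$\|u_{\theta^\top\Phi}\|\le\|\theta\|\sqrt{\mathcal D}.\tag{7}$$

Apply (7) to $w(y)=\|y-y_3\|^2$. Up to a constant, $w=\theta^\top\Phi$ with $\theta=(-2y_3,1)$. Also $u_w=\|e_2\|^2e_1+\|e_1\|^2e_2$. Expanding its squared norm gives
$$\|e_1\|\|e_2\|\|e_3\|=\|u_w\|\le\sqrt{5\mathcal D}.$$

For general $a$, expand to first order at $y_3$. By (7), the affine part contributes at most $\sqrt{\mathcal D}$ to $\|u_a\|$. The remainder contributes at most
$$\tfrac12\|e_2\|^2\|e_1\|+\tfrac12\|e_1\|^2\|e_2\|\le\|e_1\|\|e_2\|\|e_3\|\le\sqrt{5\mathcal D}.$$
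The same bounds hold for $b$. Hence $|S|\le\frac12(1+\sqrt5)^2\mathcal D\le6\mathcal D$. $\square$

**Lemma A.3.** Let $\Lambda=4\sqrt{d+2}/\sigma$. For every $n$ and $H$,
$$\beta\,\mathbb E|\kappa_2(a,b)|\le\Lambda\operatorname{Lip}(a)\operatorname{Lip}(b),\qquad\beta^2\,|\mathbb E\kappa_3(a,b,c)|\le\Lambda^2[a][b][c].$$

*Proof.* By homogeneity, assume that the relevant seminorms are at most one. Put $\Psi=\frac12(a_1-a_2)(b_1-b_2)$. Then $\kappa_2(a,b)=\langle\Psi\rangle$, and
$$\beta\langle|\Psi|\rangle\le\tfrac\beta2\big\langle\|y_1-y_2\|^2\big\rangle\le\operatorname{tr}J.$$
Lemma A.1 gives the first bound.

By (4) and (5), $\kappa_3(a,b,c)=\langle\Psi\,(c_1+c_2-2c_3)\rangle$. Split $c=p_{12}+(c-p_{12})$ and use the exchangeability of the three draws. This gives
$$\kappa_3(a,b,c)=\big\langle\Psi\,v_{12}^\top(y_1+y_2-2y_3)\big\rangle-\tfrac13\langle S\rangle.$$

By (4), the first term equals $-\beta^{-1}\operatorname{div}_q\langle\Psi v_{12}\rangle$. Integrating by parts in $q$, we obtain
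$$\beta^2\,\mathbb E\kappa_3(a,b,c)=-\frac\beta{\sigma^2}\,\mathbb E\big\langle\Psi\,v_{12}^\top q\big\rangle-\frac{\beta^2}3\,\mathbb E\langle S\rangle.$$
Since $\|v_{12}\|\le1$, Lemmas A.1 and A.2 bound the absolute value by $(\sqrt2+12)(d+2)/\sigma^2\le\Lambda^2$. $\square$

### A.4 Proof of Theorem 2.3

**Upper bound.** Fix a unit vector $v\in\mathbb R^{d_u}$, and write $f_v=v^\top\nabla_xf$ and $g_v=v^\top\nabla_xg$. By (5),
$$v^\top\nabla\overline F_n(x)=\mathbb E\big[\langle f_v\rangle-\beta\,\kappa_2(f,g_v)\big].\tag{8}$$
Here all functions are evaluated at $(x,\cdot)$, and $H=g(x,\cdot)$. As functions of $y$, they satisfy $\operatorname{Lip}(f_v)\le L$, $[f]\le L$ and $[g_v]\le L$.

Let $r=\|x'-x\|$. We move from $x$ to $x'$ in two steps.

First keep the three functions fixed, and move $H$ linearly from $g(x,\cdot)$ to $g(x',\cdot)$. The direction $c=g(x',\cdot)-g(x,\cdot)$ satisfies $[c]\le Lr$ by Assumption 2(b). By (5) and Lemma A.3, the right side of (8) changes by at most $(\Lambda L^2+\Lambda^2L^3)r$.

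Next keep $H$ fixed, and replace $x$ by $x'$ in the three functions. Then $f_v$ changes by at most $Lr$, while $f$ and $g_v$ change by $Lr$-Lipschitz functions of $y$. By bilinearity and Lemma A.3, (8) changes by at most $(L+2\Lambda L^2)r$.

Since $\Lambda L\ge4$, the gradient $\nabla\overline F_n$ is Lipschitz with constant
$$L+3\Lambda L^2+\Lambda^2L^3\le2\Lambda^2L^3=L_F.$$
By (8), these gradients are also locally bounded, uniformly in $n$. The Arzelà–Ascoli theorem and (3) show that $\overline F\in C^1$ and that $\nabla\overline F_n\to\nabla\overline F$ locally uniformly. The Lipschitz bound passes to the limit.

**Lower bound.** The Gilbert–Varshamov bound gives a $1$-separated subset $Z$ of the unit sphere with $2^k$ points, where $k\ge\max\{1,c_1d\}$ and $c_1>0$ is absolute. On the sphere, the term $s\|y\|^2$ has no effect.

For $P\subseteq Z$, put $X_P=\min_{y\in P}q^\top y$. Let $w_j$ be the average of $-\mathbb EX_P$ over all $P$ of size $2^j$. Since $w_0=0$ and $w_k\le\sigma\sqrt d$, some $j<k$ satisfies $w_{j+1}-w_j\le\sigma\sqrt d/k$.

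Split a random set $P$ of size $2^{j+1}$ into random halves $P_0,P_1$. We have
$$\tfrac12|X_{P_0}-X_{P_1}|=\tfrac12(X_{P_0}+X_{P_1})-X_P.$$
So some choice of these sets satisfies $\mathbb E|X_{P_0}-X_{P_1}|\le\gamma:=2\sigma\sqrt d/k$.

A sum of disjoint bumps gives a smooth $\phi$ with $[\phi]\le1$, $\phi=0$ on $P_0$, and $\phi=c_2$ on $P_1$, where $c_2>0$ is absolute. Take $\mathcal Y=P$, $h=0$, $f=\phi(y)$ and $g=x\phi(y)$. Then
$$\overline F(x)=c_2\,\mathbb P(X_{P_1}+c_2x<X_{P_0}).$$
By Markov's inequality, $\overline F$ drops by at least $c_2/2$ across $[-4\gamma/c_2,\,4\gamma/c_2]$. Thus $|\overline F'|\ge c_2^2/(16\gamma)$ at some point.

A function $\mathbb R\to[0,c_2]$ with a $\lambda$-Lipschitz derivative has squared derivative at most $2\lambda c_2$. Hence the Lipschitz constant of $\overline F'$ is at least $c_2^3/(512\gamma^2)\ge c\,d/\sigma^2$. $\square$

### A.5 Proof of Theorem 2.4

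In this subsection, $\|\cdot\|_R$ is the largest supremum norm of a partial derivative of order at most $R$, on a product of copies of $\mathbb B$. We always have $R\le m(m+1)$. A quantity is *moderate* if it is at most $(2d)^C$ for some $C$ depending only on $m$. For a list $\mathbf y$ of points, $\mathbf y_{-i}$ omits $y_i$.

We need an interpolation lemma that remains uniform as the points collide. It is a variant of Kergin's construction [21], which was used for a similar purpose for Gaussian fields in [22].

**Lemma A.4.** Let $j\le\min\{m,R\}$, and let $B(z;w_1,\dots,w_j)$ be of class $C^R$ and symmetric in $w_1,\dots,w_j$. There are symmetric functions $P_\alpha(y_0,\dots,y_j)$, indexed by $|\alpha|\le j$, such that
$$\sum_{|\alpha|\le j}P_\alpha(\mathbf y)\,y_i^\alpha=B(y_i;\mathbf y_{-i})\qquad(i=0,\dots,j).$$
Moreover, $\|P_\alpha\|_{R-j}$ is at most a moderate multiple of $\|B\|_R$.

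*Proof.* We first drop the symmetry of $P_\alpha$. We also allow $B$ to depend on further parameters in $\mathbb B$, whose derivatives are included in the norms. The proof is by induction on $j$, and the case $j=0$ is immediate.

For $j\ge1$, treat $y_0$ as a parameter and write $w=(w_2,\dots,w_j)$. Define
$$B'(z;w)=\int_0^1\big((\nabla_z-\nabla_{w_1})B\big)\big(y_0+t(z-y_0);\ z+t(y_0-z),\ w\big)\,dt.$$
This vector-valued function is symmetric in $w$, and
$$(z-y_0)^\top B'(z;w)=B(z;y_0,w)-B(y_0;z,w).$$

Apply the induction hypothesis to each coordinate of $B'$ at the points $y_1,\dots,y_j$. This gives a vector $P'$ of polynomials of degree at most $j-1$. The polynomial
$$P(y)=B(y_0;\mathbf y_{-0})+(y-y_0)^\top P'(y)$$
then takes the required values. Each step loses one derivative and a moderate factor.

Finally, average $P$ over all orderings of the points. This preserves the values and makes the coefficients symmetric. $\square$

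**Lemma A.5.** Let $1\le r\le m$, and suppose that $\|a_l\|_{m(m+1)}\le1$ for $l=0,\dots,r$. Then
$$\sigma^r\beta^r\,\big|\mathbb E\kappa_{r+1}(a_0,\dots,a_r)\big|$$
is moderate, uniformly in $n$ and $H$.

*Proof.* Let $\varphi$ be the density of $\xi$. A *term of type $(j,\nu)$* is a functional
$$H\longmapsto\beta^j\int\partial^\nu\varphi(\xi)\,\big\langle W\det[I]\det[I']\big\rangle\,d\xi.\tag{9}$$
Here $I$ and $I'$ are lists of $j+1$ distinct monomials of degree at most $j$, each starting with $1$. The *coefficient* $W(y_0,\dots,y_j)$ is symmetric and does not depend on $H$, $\xi$ or $n$. In particular, $\mathbb E\langle a_0\rangle$ is a term of type $(0,0)$.

*Step 1: bounding a term.* Suppose $j+|\nu|\le m$. We use
$$|\det[I]\det[I']|\le\tfrac12\big(\det[I]^2+\det[I']^2\big).$$
Let $\Phi_I$ be the $j$ nonconstant monomials in $I$, and let $\xi_I$ be their coefficients. By (6), $\beta^j\langle\det[I]^2\rangle$ is $(j+1)!$ times the absolute Jacobian determinant of the map $\xi_I\mapsto\langle\Phi_I\rangle$.

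This map takes values in $[-1,1]^j$ and is the gradient of a concave function. If it agrees at two distinct points, that function is affine on the segment between them. Hence the map is injective on the set where its Jacobian is nonsingular. A change of variables gives
$$\int\beta^j\big\langle\det[I]^2\big\rangle\,d\xi_I\le(j+1)!\,2^j.$$

Now take the supremum of $|\partial^\nu\varphi|$ over $\xi_I$ and integrate over the other coordinates. Since $\varphi$ is a product density, the result is $O_m(\sigma^{-j-|\nu|})$. So (9) is $O_m(\|W\|_0\,\sigma^{-j-|\nu|})$.

*Step 2: differentiating a term.* Suppose $j<m$ and $\|c\|_{m(m+1)}\le1$. Apply Lemma A.4 with $B(z;w)=c(z)$. For a list $\mathbf y$ of $j+1$ or $j+2$ points, it gives an interpolant of $c$,
$$p_{\mathbf y}(y)=\sum_\alpha p_\alpha(\mathbf y)\,y^\alpha,$$
of degree at most $j$ or $j+1$, respectively. Its coefficients are symmetric, and $\|p_\alpha\|_{m^2}$ is moderate.

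Let $\Psi=W\det[I]\det[I']$, a symmetric function of $j+1$ points. In (4), split $c$ into its interpolant at these points and the remainder. Symmetrizing the remainder over all $j+2$ draws gives
$$\partial_c\langle\Psi\rangle=\sum_{1\le|\alpha|\le j}\partial_{\xi_\alpha}\langle\Psi p_\alpha\rangle+\beta\,\frac{j+1}{j+2}\Big\langle\sum_{i=0}^{j+1}\Psi(\mathbf y_{-i})\,r_i\Big\rangle.\tag{10}$$
From here on, $\mathbf y=(y_0,\dots,y_{j+1})$ and $r_i=(c-p_{\mathbf y_{-i}})(y_i)$.

After integration by parts, the first sum in (10) produces terms of type $(j,\nu')$ with $|\nu'|=|\nu|+1$. Their coefficients are $-Wp_\alpha$.

For the second sum, put $\lambda_i=(-1)^{j+1-i}\det[I](\mathbf y_{-i})$, and define $\lambda_i'$ from $I'$ in the same way. Then
$$\Psi(\mathbf y_{-i})=W(\mathbf y_{-i})\,\lambda_i\lambda_i'.$$
Laplace expansion gives $\sum_i\lambda_i\phi(y_i)=\det[I,\phi](\mathbf y)$ for every function $\phi$, and similarly for $I'$.

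The polynomial $p_{\mathbf y}-p_{\mathbf y_{-i}}$ equals $r_i$ at $y_i$ and vanishes at $y_l$ for $l\ne i$. Consequently,
$$\lambda_i'r_i=\sum_{|\alpha|\le j+1}\big(p_\alpha(\mathbf y)-p_\alpha(\mathbf y_{-i})\big)\det[I',y^\alpha](\mathbf y),$$
where $p_\alpha(\mathbf y_{-i})=0$ for $|\alpha|=j+1$.

For each $\alpha$, apply Lemma A.4 at $j+2$ points to $B(z;w)=W(w)\big(p_\alpha(z,w)-p_\alpha(w)\big)$. It gives symmetric functions $W_{\gamma\alpha}$ such that, for every $i$,
$$W(\mathbf y_{-i})\big(p_\alpha(\mathbf y)-p_\alpha(\mathbf y_{-i})\big)=\sum_{|\gamma|\le j+1}W_{\gamma\alpha}(\mathbf y)\,y_i^\gamma.$$
Substituting and using Laplace expansion once more,
$$\sum_i\Psi(\mathbf y_{-i})\,r_i=\sum_{\gamma,\alpha}W_{\gamma\alpha}\det[I,y^\gamma]\det[I',y^\alpha].$$
Summands with a repeated monomial vanish. So the second part of (10) produces terms of type $(j+1,\nu)$.

*Step 3: conclusion.* Each differentiation replaces a term by moderately many terms and raises $j+|\nu|$ by one. The coefficients lose at most $m$ derivatives and a moderate factor. Starting from the norm $\|\cdot\|_{m^2}$, we can do this $r\le m$ times. By (5),
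$$\partial_{a_1}\cdots\partial_{a_r}\mathbb E\langle a_0\rangle=(-\beta)^r\,\mathbb E\kappa_{r+1}(a_0,\dots,a_r).$$
Step 1 bounds each resulting term by a moderate multiple of $\sigma^{-r}$. $\square$

**Proof of Theorem 2.4(a).** Differentiate $\overline F_n$ along $r$ unit vectors, where $1\le r\le m$. By (5), the result is a sum of $O_m(1)$ expressions
$$(-\beta)^l\,\mathbb E\kappa_{l+1}(a_0,\dots,a_l),\qquad0\le l\le r.$$
Here $a_0$ is $f$ or one of its $x$-derivatives, and $a_1,\dots,a_l$ are $x$-derivatives of $g$ of positive order.

The expression with $l=0$ is at most $L$ in absolute value. For $l\ge1$, cumulants are unchanged by adding constants, so we may subtract from each $a_i$ its value at $y=0$. Then $\|a_i\|_{m(m+1)}\le L\sqrt d$, and Lemma A.5 applies after scaling.

All derivatives of $\overline F_n$ of orders $1,\dots,m$ are therefore bounded by $(2d)^{C_m}L^{m+1}\sigma^{-m}$. The claim follows from (3) and the Arzelà–Ascoli theorem. $\square$

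**Proof of Theorem 2.4(b).** Let $\mathcal Y$ consist of distinct points $z_0,\dots,z_{m+1}\in[-1,1]$, and let $h=0$. Choose polynomials $f(y)$ and $\phi(y)$ that agree on $\mathcal Y$ with the indicators of $z_0$ and $z_{m+1}$, respectively. Put $g=x\phi(y)$.

Let $T_i=\xi^\top(\Phi(z_i)-\Phi(z_0))$. The vector $(T_1,\dots,T_m)$ is a nondegenerate Gaussian. Lagrange interpolation gives $T_{m+1}=\sum_{i=1}^m\alpha_iT_i$, with every $\alpha_i\ne0$. Thus
$$\overline F(x)=\mathbb P\Big(T_1\ge0,\dots,T_m\ge0,\ \sum_i\alpha_iT_i\ge-x\Big).$$

For each $i$ with $\alpha_i>0$, substitute $\mathbf 1_{\{T_i\ge0\}}=1-\mathbf 1_{\{T_i<0\}}$ and expand. If some $T_i$ has no sign constraint in a summand, that summand is $C^\infty$ in $x$. Indeed, translating $T_i$ by $x/\alpha_i$ moves all dependence on $x$ into the Gaussian density.

Up to sign, the only remaining summand is
$$\mathbb P\Big(\alpha_iT_i\le0\ \text{for all }i,\ \sum_i\alpha_iT_i\ge-x\Big).$$
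This vanishes for $x\le0$. For $x>0$ it is the Gaussian measure of a simplex, and it equals $(c+o(1))x^m$ as $x\downarrow0$, with $c>0$. By Taylor's theorem, it is not $m$ times differentiable at $0$. $\square$

### A.6 Proofs for the gradient estimates

**Proof of Lemma 2.5.** Fix $x$, $\zeta$ and a unit vector $v$. Let $\Gamma(t)=\mathbb E_\xi\langle g_v\rangle$, computed with $H=g(x,\cdot)+t\widetilde f(x,\cdot\,;\zeta)$. By (5) and Lemma A.3,
$$\Gamma'(0)=-\beta\,\mathbb E_\xi\kappa_2(\widetilde f,g_v),\qquad|\Gamma''|\le\Lambda^2L^3=L_F/2.$$
Therefore
$$\Big|\frac{\Gamma(t)-\Gamma(0)}t-\Gamma'(0)\Big|\le\frac{tL_F}4.$$
The quantity $\Gamma'(0)$ is linear in $\widetilde f$, so its mean over $\zeta$ is the second term of (8). Now let $n\to\infty$. The Gibbs averages converge by Section A.2, and $\nabla\overline F_n\to\nabla\overline F$ by Section A.4. $\square$

**Proof of Lemma 2.6.** Adding the optimality inequalities at two values of $q_i$ shows that $\psi$ is nonincreasing. Step 3 therefore takes $O(\log(2K))=O(\log(2/t))$ solves, and the other steps take $O(1)$. Also $\Omega>0$ in Step 4, because $|j-l|\le1$.

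We next bound the jump by $\Omega$, adapting the monotonicity argument of [17]. Fix any $r\in[l\tau,(l+1)\tau)$. Let $\mathcal E$ be the LL objective at $\xi[r]$ with $t=0$, and put $w=y^t(\xi[r])-y^0(\xi[r])$. If $i$ maximizes $|w_i|$, then optimality of $y^t$ gives
$$\mathcal E(y^t)-\mathcal E(y^0)\le tL\|w\|\le\tfrac\tau2|w_i|.$$

Suppose $w_i>0$, and let $y^+=y^0(\xi[r-\tau])$. Then
$$\mathcal E(y^0)-\tau y_i^+\le\mathcal E(y^+)-\tau y_i^+\le\mathcal E(y^t)-\tau y_i^t.$$
Hence $\psi(r-\tau)-\psi(r)\ge w_i/2$. For $w_i<0$, the same argument at $r+\tau$ gives $\psi(r)-\psi(r+\tau)\ge|w_i|/2$. In both cases, monotonicity yields
$$\|w\|\le2\sqrt d\,\Omega,\qquad\|D_t(\xi[r],\zeta)\|\le2L\sqrt d\,\Omega/t.\tag{11}$$

*Variance.* Put $G_2=G-G_1$. By (11),
$$\|G_2\|\le\frac{6d\tau}{\sqrt{2\pi}\,\sigma}\cdot\frac{2L\sqrt d}t\le\frac{10d^2L^2}\sigma.$$
Since $\|\nabla_xf(x,y)-\nabla_xf(x,0)\|\le L$ on $\mathbb B$, the variance of $G_1$ is at most $2L^2$. The two parts are independent, so the variance of $G$ is at most $V$.

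*Bias.* Condition on $i$, $\zeta$ and the coordinates of $\xi$ other than $q_i$. Step 3 selects $j$ with probability $\frac12\big(\psi(j\tau)-\psi((j+1)\tau)\big)$. So for $-K\le l<K$, the variable $r$ has density $\Omega/(6\tau)$ on $[l\tau,(l+1)\tau)$.

A cell with $\Omega=0$ is never sampled. By (11), $D_t$ vanishes on such a cell whenever $i$ is the maximizing index, so nothing is lost.

Let $i^*(\xi,\zeta)$ be the first maximizing index. Averaging over $i$ and the remaining variables gives
$$\mathbb EG_2=\mathbb E_{\xi,\zeta}\big[D_t(\xi,\zeta)\,\mathbf 1_{\{-K\tau\le q_{i^*}<K\tau\}}\big].$$
We have $\|D_t\|\le2L/t$, and Markov's inequality gives $\mathbb P(\|q\|\ge K\tau)\le t^2$. Hence
$$\|\mathbb EG_2-\mathbb ED_t\|\le2Lt\le tL_F/4.$$
Lemma 2.5 completes the proof. $\square$

**Proof of the bound in Remark 2.** Let $y$ be an exact solution and $\hat y$ a $\delta$-optimal point of the same perturbed LL problem. Let $\psi$ be the $i$th coordinate of its exact solution, as a function of $q_i$. For any $\tau>0$, the comparison used above gives
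$$\psi(q_i+\tau)-\delta/\tau\le\hat y_i\le\psi(q_i-\tau)+\delta/\tau.$$
Since $\psi$ is monotone with values in $[-1,1]$,
$$\int_{\mathbb R}\big(\psi(r-\tau)-\psi(r+\tau)\big)\,dr\le4\tau.$$
Therefore $\mathbb E|\hat y_i-y_i|\le2\tau/\sigma+\delta/\tau$. Taking $\tau=\sqrt{\delta\sigma}$ and summing over $i$ gives
$$\mathbb E\|\hat y-y\|\le3d\sqrt{\delta/\sigma}.$$
Apply this to both solves in the estimator of Lemma 2.5. For $t\le1$, the added bias is at most
$$\Big(L+\frac{2L}t\Big)\,3d\sqrt{\delta/\sigma}\le\frac{9dL\sqrt{\delta/\sigma}}t.\qquad\square$$
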